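# Local minimax rates in density estimation for positive random variables under Hölder smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the density has a bounded continuous second derivative, the moment density estimator of Mnatsakanov and Ruymgaart has mean squared error (MSE) of order $n^{-4/5}$ at a fixed interior point where the density is positive. We determine, up to constant factors, the local minimax MSE at every Hölder density on the half-line, for every order of smoothness $\beta>0$, every point and every sample size. The origin and the zeros of the density are included. If $\beta$ and the Hölder constant $L$ are known, a local likelihood estimator attains this MSE without logarithmic loss. The matching lower bound uses one alternative with Hölder constant $2L$. If only an upper bound on $\beta$ is known and $1/n\le L\le n$, a second estimator attains the same bound with $n$ replaced by $n/\log n$. Explicit rates and a comparison with moment and kernel estimators are given.

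**Keywords:** moment density estimator; mean squared error; local minimax risk; local likelihood; edge effect

**AMS Subject Classifications:** Primary: 62G07; Secondary: 62G20, 62C20

## 1. Introduction

Mnatsakanov and Ruymgaart [1] estimate the density $f$ of a positive random variable by the moment density estimator (MDE)

$$
\hat f_\alpha(x)=\frac1n\sum_{i=1}^n\frac{1}{X_i\Gamma(\alpha)}\Big(\frac{\alpha X_i}{x}\Big)^{\alpha}e^{-\alpha X_i/x}. \tag{1}
$$

Their Theorem 3.1 assumes that $f\in C^2$, that $\sup|f''|=M<\infty$, and that $x>0$ is a fixed point with $f(x)>0$. For $\alpha\sim n^{2/5}$ it gives

$$
\mathrm{MSE}\{\hat f_\alpha(x)\}=n^{-4/5}\Big[\frac{f(x)}{2\sqrt\pi\,x}+\frac{x^4f''(x)^2}{4}\Big]+o(n^{-4/5}). \tag{2}
$$

This expansion is not uniform near the origin or where $f$ is small, although these regions are the reason for using special estimators on the half-line. It also leaves open how well any other estimator can do there.

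Related asymmetric kernels are treated by Chen [2], Mnatsakanov and Sarkisian [3] and Geenens [4]. Ouimet [5] studies when the gamma kernel estimator is minimax over Hölder classes, and Bertin and Klutchnikoff [6] obtain pointwise minimax rates on domains with a boundary. These minimax rates describe the worst density of a class. Goldenshluger and Lepski [7] give pointwise bounds that depend on $f$, by comparison with kernel density estimators (KDEs) that have a fixed kernel.

The closest work is that of Patschkowski and Rohde [8]. For $\beta$-Hölder densities on the whole line with $\beta\le2$, their adaptive estimator attains, up to logarithmic factors, the squared error

$$
\{f(x)/n\}^{2\beta/(2\beta+1)}+n^{-2\beta/(\beta+1)}. \tag{3}
$$

They also prove lower bounds and treat several dimensions. In a white noise analogue, Ray and Schmidt-Hieber [9] obtain rates of this type for $\beta>2$ under the additional flatness condition $|f^{(j)}|\le Cf^{(\beta-j)/\beta}$. That condition excludes an ordinary quadratic zero.

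We remove the restriction $\beta\le2$ without assuming flatness, and we include the boundary. Our benchmark $\omega_n(f,x)$ is the Hellinger modulus of Donoho and Liu [10], localized at a single density as in Cai and Low [11]. For known $\beta$ and Hölder constant $L$, one estimator has MSE at most $C\omega_n^2(f,x)$ for all $n$, all $x\ge0$ and all $f$ in the class. No estimator can improve on this order both at $f$ and at one nearby density with Hölder constant $2L$. To our knowledge this has not been proved before, even under the assumptions of [1]. The constants are not sharp, so for the MDE itself at a fixed point, (2) remains the more precise statement.

The rates differ from both (2) and (3). Under the assumptions of [1], the MSE near a simple zero at the origin is $O(1/(n\log n))$. For $\beta>2$, no estimator attains (3) throughout the class. Also for $\beta>2$, near a double zero at the origin, the MDE and symmetric KDEs can lose a power of $n$ even with the best deterministic smoothing parameter.

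Section 2 defines the estimator and the benchmark. Section 3 proves the upper and lower bounds and treats unknown smoothness. Section 4 evaluates the rates, and Section 5 compares them with those of the MDE and the KDE.

## 2. Construction of the estimator and assumptions

Let $X_1,\dots,X_n$ be independent, with distribution $F$ and density $f$ on $\mathbb R_+=[0,\infty)$. Write $\beta=k+\gamma$, where $k\ge0$ is an integer and $0<\gamma\le1$. For $u\in C^k(\mathbb R_+)$ put

$$
[u]_\beta=\sup_{s\ne t}\frac{|u^{(k)}(s)-u^{(k)}(t)|}{|s-t|^\gamma}.
$$

Throughout, $f$ belongs to the class $\Sigma(\beta,L)$ of densities with $[f]_\beta\le L$. A density satisfying the assumptions of (2) extends to the origin and belongs to $\Sigma(2,M)$.

Fix an integer $K\ge k$; the choice $K=k$ is allowed. Unless stated otherwise, the positive constants $c,C$ and those implicit in $\asymp$ depend only on $K$.

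For $x\ge0$ and $h>0$, let $W_h=[x-h,x+h]\cap\mathbb R_+$, and let $N(h)$ be the number of observations in $W_h$. Denote by $\mathcal P_K$ the polynomials of degree at most $K$, and by $\mathcal C_h$ the cone of those that are nonnegative on $W_h$. Let $\hat P_h$ maximize

$$
\mathcal L_h(Q)=\exp\Big(-n\int_{W_h}Q\Big)\prod_{X_i\in W_h}Q(X_i),\qquad Q\in\mathcal C_h. \tag{4}
$$

This function is continuous, log-concave and tends to zero at infinity in $\mathcal C_h$. Its maximizers therefore form a nonempty compact convex set, and we take the one of least $L_2(W_h)$-norm. With $h_j=2^j(nL)^{-1/(\beta+1)}$, our estimator is

$$
\tilde f(x)=\hat P_{h_{\hat\jmath}}(x),\qquad \hat\jmath=\min\{j\ge0:\ N(h_j)\le4^{j(\beta+1)}\}. \tag{5}
$$

*Remark 2.1* Criterion (4) is the local likelihood of Hjort and Jones [12] and Loader [13], applied to nonnegative polynomials. If $\hat P_h>0$ on $W_h$, it solves the weighted moment equations

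$$
\frac1n\sum_{X_i\in W_h}\frac{X_i^j}{\hat P_h(X_i)}=\int_{W_h}t^j\,dt,\qquad j=0,\dots,K.
$$

The estimator $\tilde f$ is nonnegative, but need not integrate to one.

To define the benchmark, put, for an interval $W\subset\mathbb R_+$,

$$
D_W(u)=n\int_W\frac{u^2}{f+|u|},\qquad D=D_{\mathbb R_+},
$$

where $0/0=0$. The integrand is convex in $u$ and increasing in $|u|$. For $\tau\ge0$,

$$
D_W(\tau u)\le\max(\tau,\tau^2)D_W(u),\qquad D_W(u+v)\le2D_W(u)+2D_W(v). \tag{6}
$$

By the Cauchy–Schwarz inequality, $y=n\int_W|u|$ satisfies $y^2\le D_W(u)\{nF(W)+y\}$. Hence, first for bounded $W$ and then by monotone convergence,

$$
D_W(u)\le n\int_W|u|\le D_W(u)+\{nF(W)D_W(u)\}^{1/2}. \tag{7}
$$

If $f+u\ge0$, then $(\sqrt{f+u}+\sqrt f)^2$ lies between $(f+|u|)/2$ and $4(f+|u|)$. Thus

$$
\tfrac14D_W(u)\le n\int_W(\sqrt{f+u}-\sqrt f)^2\le2D_W(u). \tag{8}
$$

Call $u$ *admissible* if $f+u\ge0$, $[u]_\beta\le L$ and $D(u)\le1$. Define

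$$
\omega_n=\omega_n(f,x)=\sup\{|u(x)|:\ u\text{ is admissible}\}. \tag{9}
$$

This makes sense for real $n\ge1$. For $E\ge1$, dividing $u$ by $E$ shows that

$$
f+u\ge0,\quad [u]_\beta\le EL,\quad D(u)\le E\qquad\Longrightarrow\qquad |u(x)|\le E\omega_n. \tag{10}
$$

We next record some elementary estimates. Set

$$
\mu(h)=nF(W_h),\qquad a(h)=nLh^{\beta+1},\qquad \theta(h)=\frac{a(h)^2}{\mu(h)+a(h)}. \tag{11}
$$

The function $\theta$ is continuous, tends to $0$ at $0$ and to $\infty$ at $\infty$. It satisfies $\theta(h')\le(h'/h)^{2\beta+2}\theta(h)$ for $h'\ge h$. Let $H$ be the smallest solution of $\theta(H)=1$.

Fix a smooth function $\chi$ supported in $[-1,1]$ with $0\le\chi\le1=\chi(0)$, and put $\chi_h(t)=\chi((t-x)/h)$. Since $[x,x+h]\subset W_h\subset[x-h,x+h]$, rescaling and the equivalence of norms on $\mathcal P_K$ give

$$
\frac1h\int_{W_h}|U|\asymp\sum_{j=0}^K|U^{(j)}(x)|h^j,\qquad [\chi_hU]_\beta\le\frac{C}{h^{\beta+1}}\int_{W_h}|U|,\qquad U\in\mathcal P_K. \tag{12}
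$$

On $W_h$, the Taylor polynomial of $f$ at $x$ of degree $k$ differs from $f$ by at most $Lh^\beta$. Therefore

$$
\mu(h)+a(h)\asymp nh\Big\{\sum_{j=0}^k|f^{(j)}(x)|h^j+Lh^\beta\Big\}. \tag{13}
$$

In particular, $\theta(h)/h$ is comparable to an increasing function. Writing $\lambda(h)=\min\{\theta(h),1/\theta(h)\}$, we obtain

$$
\lambda(h)\le C\min\Big(\frac hH,\frac Hh\Big),\qquad H\asymp\sum_{j=0}^k\Big(\frac{|f^{(j)}(x)|}{nL^2}\Big)^{1/(2\beta+1-j)}+(nL)^{-1/(\beta+1)}. \tag{14}
$$

Now use (13) with $h=L^{-1/(\beta+1)}$ and $\mu\le n$, and then (14). Since also $\theta\le a$, this gives

$$
\sup|f^{(j)}|\le CL^{(j+1)/(\beta+1)}\quad(j\le k),\qquad 1\le a(H)\le Cn^{\beta/(2\beta+1)}. \tag{15}
$$

Finally, for every $h>0$,

$$
c\,\frac{\min\{1,a(h)\}}{nh}\le\omega_n\le C\,\frac{a(h)+1+\sqrt{\mu(h)}}{nh}. \tag{16}
$$

For the lower bound, apply (10) to $u=\min\{1,a(h)\}\chi_h/(nh)$. For the upper bound, apply (12) to the Taylor polynomial of an admissible $u$ and use (7).

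## 3. Local properties: MSE and its optimality

**Theorem 3.1** *For every $0<\beta\le K+1$, $L>0$, $n\ge1$, $x\ge0$ and $f\in\Sigma(\beta,L)$, the estimator (5) satisfies*

$$
\mathrm{MSE}\{\tilde f(x)\}\le C\,\omega_n^2(f,x),
$$

*where $C$ depends only on $K$.*

The proof uses three lemmas. In each of them $h$ is fixed, and we write $W,\mu,a,\theta$ for $W_h,\mu(h),a(h),\theta(h)$.

A Taylor polynomial can have a large relative error where $f$ is small. The first lemma controls the relative error by choosing interpolation nodes that depend on $f$, in the spirit of the Weierstrass preparation theorem. Put

$$
\ell=|W|,\qquad b=L\ell^\beta,\qquad A=\max_Wf,
$$

so that $n\ell b\asymp a$. Call the window *full* if $A\ge2^{k+3}b$, and *thin* otherwise. In a thin window, $\mu\le n\ell A\le Ca$ and hence $\theta\asymp a$.

**Lemma 3.1** (i) *If $[u]_\beta\le L$, there is $U\in\mathcal P_k$ with $U(x)=u(x)$ and $D_W(u-U)\le C\theta$. In a full window, also $|u-U|\le f/2$ on $W$.*

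(ii) *There are $P,P_0\in\mathcal C_h$ such that $P\ge f/2$ on $W$, $P_0(x)=f(x)$, and*

$$
D_W(P-f)+D_W(P_0-f)\le C\theta.
$$

*In a full window one can take $P=P_0$, with $P\le3f/2$ on $W$.*

*Proof of Lemma 3.1* We use divided differences, allowing repeated nodes; see [14]. For $j=0,\dots,k$ in turn, put

$$
f_j(t)=f[t_1,\dots,t_j,t],\qquad \pi_j(t)=\prod_{i\le j}(t-t_i),
$$

let $t_{j+1}$ minimize the continuous function $|f_j|$ on $W$, and set $c_j=f_j(t_{j+1})$. Here $f_0=f$ and $\pi_0=1$. For $j<k$ and $t\in W$,

$$
|(t-t_{j+1})f_{j+1}(t)|=|f_j(t)-c_j|\le2|f_j(t)|.
$$

By induction,

$$
|c_j\pi_j|\le|f_j\pi_j|\le2^jf\quad\text{on }W,\qquad j=0,\dots,k. \tag{17}
$$

For $y\in W$, define

$$
U_y=\sum_{j<k}u[t_1,\dots,t_{j+1}]\,\pi_j+u[t_1,\dots,t_k,y]\,\pi_k.
$$

Newton's formula gives

$$
u(t)-U_y(t)=\{u[t_1,\dots,t_k,t]-u[t_1,\dots,t_k,y]\}\,\pi_k(t).
$$

By the Hermite–Genocchi formula, a divided difference of order $k$ is an average of $u^{(k)}/k!$ over convex combinations of its nodes. Hence

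$$
U_y(y)=u(y),\qquad |u-U_y|\le b\,|\pi_k|/\ell^k\le b\quad\text{on }W. \tag{18}
$$

Taking $u=f$ and $y=t_{k+1}$ yields $A\le\sum_{j\le k}|c_j|\ell^j+b$. Since $|\pi_k|\le\ell^{k-j}|\pi_j|$, (17) now gives

$$
(A-b)\,|\pi_k|/\ell^k\le\sum_{j\le k}|c_j\pi_j|\le2^{k+1}f\quad\text{on }W. \tag{19}
$$

For (i), take $U=U_x$. In a thin window, $D_W(u-U)\le n\ell b\le C\theta$. In a full window, (18) and (19) imply

$$
|u-U|\le2^{k+2}(b/A)f\le f/2.
$$

Combining the first of these inequalities with $|u-U|\le b$ and $n\ell A\ge\max(\mu,a)$, we get

$$
D_W(u-U)\le\frac{Cn\ell b^2}{A}\le\frac{Ca^2}{n\ell A}\le C\theta.
$$

For (ii) in a full window, apply (i) to $u=f$. In a thin window take the constants $P=A$ and $P_0=f(x)$; each of the two terms is then at most $n\ell A\le C\theta$. ∎

The second lemma bounds the error of the likelihood fit without a lower bound on $f$. Its proof combines log-concavity with two known devices: integration of the square root of the likelihood ratio, as in Walker and Hjort [15], and the dilation argument of Blum and Kalai [16]. Related distribution-free bounds for finite mixtures are given in [17].

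**Lemma 3.2** *For every $y>0$,*

$$
\mathbf P\{D_W(\hat P_h-f)>C(1+\theta+y)\}\le e^{-y}.
$$

*Proof of Lemma 3.2* Write $d(Q)=D_W(Q-f)$ and $Z(Q)=\{\mathcal L_h(Q)/\mathcal L_h(f)\}^{1/2}$, where $\mathcal L_h(f)$ is defined as in (4) and is almost surely positive. Independence, the inequality $1+z\le e^z$ and (8) give

$$
\mathbf EZ(Q)\le\exp\Big\{-\frac n2\int_W(\sqrt Q-\sqrt f)^2\Big\}\le e^{-d(Q)/8}. \tag{20}
$$

If $Q\ge f/4$ on $W$, then in the same way

$$
\mathbf EZ(Q)^{-1}\le\exp\Big\{n\int_W\Big(f\sqrt{f/Q}-\frac32f+\frac12Q\Big)\Big\}\le e^{5d(Q)}. \tag{21}
$$

Indeed, where $f>0$ put $v=\sqrt{Q/f}\ge1/2$. The integrand equals $f(v-1)^2(v+2)/(2v)$, which is at most $\frac52(\sqrt Q-\sqrt f)^2$. Where $f=0$ the integrand is $Q/2$, and the same bound holds.

Take $P$ from Lemma 3.1 and put $\Delta=1+d(P)\le C(1+\theta)$. Define

$$
B_s=\{Q\in\mathcal C_h:\ d(Q)\le s\},\qquad B=\{Q\in B_{2\Delta}:\ Q\ge f/4\text{ on }W\}.
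$$

These sets are bounded by (7). For $s\ge2\Delta$, the convexity of $d$ gives

$$
(1-\Delta/s)P+(\Delta/s)B_s\subset B.
$$

The sets $B_s$ increase to $\mathcal C_h$, which has interior points, so $B$ has positive volume. Normalize Lebesgue measure on $\mathcal P_K$ so that $\mathrm{vol}\,B=1$. The inclusion shows that $\mathrm{vol}\,B_s\le(2+s)^{K+1}$ for all $s\ge0$. Consequently $\int_{\mathcal C_h}e^{-d(Q)/16}\,\mathrm dQ\le C$. By (20) and (21), the variables

$$
Y_1=\int_{\mathcal C_h}Z(Q)e^{d(Q)/16}\,\mathrm dQ,\qquad Y_2=\int_BZ(Q)^{-1}\,\mathrm dQ
$$

satisfy $\mathbf EY_1\le C$ and $\mathbf EY_2\le e^{10\Delta}$.

For $Q\in B$, let $R=(\hat P_h+Q)/2$. Since $Z$ is log-concave and is maximal at $\hat P_h$, we have $Z(R)\ge Z(Q)$. Also $\hat P_h-f=2(R-f)-(Q-f)$, so (6) gives $d(\hat P_h)\le8d(R)+4\Delta$. Restricting the integral $Y_1$ to these points $R$, we find

$$
Y_1\ge2^{-K-1}e^{\{d(\hat P_h)-4\Delta\}/128}\int_BZ(Q)\,\mathrm dQ\ge2^{-K-1}e^{\{d(\hat P_h)-4\Delta\}/128}\,Y_2^{-1}.
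$$

The last step is Jensen's inequality. Hence

$$
\mathbf Ee^{d(\hat P_h)/256}\le Ce^{\Delta/64}(\mathbf EY_1\,\mathbf EY_2)^{1/2}\le Ce^{6\Delta},
$$

and Markov's inequality completes the proof. ∎

The third lemma converts a bound on $D_W$ into a bound at the point $x$. Like Lemma 3.1, it is deterministic and holds for real $n\ge1$.

**Lemma 3.3** *For every $Q\in\mathcal C_h$,*

$$
|Q(x)-f(x)|\le C\{1+\theta+D_W(Q-f)\}(1+1/\theta)\,\omega_n.
$$

*Proof of Lemma 3.3* In a thin window, (12) and (7) give $nhQ(x)\le C\{\mu+D_W(Q-f)\}$. Moreover $nhf(x)+\mu\le Ca$ and $a\asymp\theta$. The claim follows from the lower bound in (16).

In a full window, take $P=P_0$ from Lemma 3.1, and put $V=Q-P$ and $E=1+D_W(V)$. By (6), $E\le C\{1+\theta+D_W(Q-f)\}$. The function $u=\chi_hV/2$ vanishes outside $W$. On $W$ it satisfies $f+u\ge f-P/2\ge0$, and $D(u)\le E$. By (12) and (7),

$$
[u]_\beta\le CLE\,\frac{1+\sqrt\mu}{a}\le CLE(1+1/\theta),
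$$

because $1/a\le1/\theta$ and $\mu/a^2\le1/\theta$. Since $2u(x)=Q(x)-f(x)$, the claim follows from (10). ∎

*Proof of Theorem 3.1* Let a subscript $j$ denote evaluation at $h_j$. Then $a_j=2^{j(\beta+1)}\ge1$, and $\hat\jmath$ is the first index with $N_j\le a_j^2$. Lemmas 3.2 and 3.3 give

$$
\mathbf E|\hat P_{h_j}(x)-f(x)|^4\le C\lambda_j^{-4}\omega_n^4. \tag{22}
$$

We claim that

$$
\mathbf P(\hat\jmath=j)\le C\lambda_j^6. \tag{23}
$$

If $\theta_j\le1/3$, then $\mu_j\ge a_j^2(1/\theta_j-1)\ge\max\{2a_j^2,\,2/(3\theta_j)\}$. The binomial Chernoff bound yields

$$
\mathbf P(\hat\jmath=j)\le\mathbf P(N_j\le\mu_j/2)\le e^{-\mu_j/8}\le C\theta_j^6.
$$

If $1/3<\theta_j\le1$, then (23) is trivial. If $\theta_j>1$, then $j\ge1$, because $\theta_0\le a_0=1$. In this case Markov's inequality gives

$$
\mathbf P(\hat\jmath=j)\le\frac{\mathbf EN_{j-1}^6}{a_{j-1}^{12}}\le C\Big(\frac{1+\mu_{j-1}}{a_{j-1}^2}\Big)^6\le C\theta_{j-1}^{-6}\le C\theta_j^{-6}.
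$$

This proves (23). By the Cauchy–Schwarz inequality, (22), (23) and (14),

$$
\mathrm{MSE}\{\tilde f(x)\}\le\sum_{j\ge0}\big\{\mathbf E|\hat P_{h_j}(x)-f(x)|^4\,\mathbf P(\hat\jmath=j)\big\}^{1/2}\le C\omega_n^2\sum_{j\ge0}\lambda_j\le C\omega_n^2.\qquad∎
$$

We now show that the order $\omega_n^2$ cannot be improved near any density of the class.

**Theorem 3.2** *For every $f\in\Sigma(\beta,L)$, $x\ge0$ and $n\ge1$, there is $g\in\Sigma(\beta,2L)$ such that $g-f$ is admissible and every estimator $T$ satisfies*

$$
\max\big[\mathbf E_f\{T-f(x)\}^2,\ \mathbf E_g\{T-g(x)\}^2\big]\ge c\,\omega_n^2(f,x).
$$

*The constant $c>0$ depends only on $\beta$.*

*Remark 3.1* By (8), (10) and the triangle inequality for the Hellinger distance, $\omega_n(g,x)\le C\omega_n(f,x)$. Thus the lower bound does not arise from an alternative at which estimation is of a harder order.

*Proof of Theorem 3.2* Take $K=k$. The main point is that normalizing $f+u$ to a density has little effect at $x$.

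Let $h=H$, and take $P$ from Lemma 3.1. Since $a\ge1$ and $\mu\le a^2$,

$$
D_W(P/a)\le2\mu/a^2+2D_W(P-f)\le C.
$$

Apply Lemma 3.3 to $P$ and to $(1+1/a)P$. This gives $|P(x)-f(x)|\le C\omega_n$ and $P(x)/a\le C\omega_n$. Hence $f(x)\le Ca\omega_n$. By (15), there is an integer $n_0=n_0(\beta)$ such that

$$
f(x)/\sqrt n\le Cn^{-1/(4\beta+2)}\omega_n\le\omega_n/8,\qquad n\ge n_0. \tag{24}
$$

Suppose that $n\ge n_0$, and choose an admissible $u$ with $|u(x)|\ge\omega_n/2$. By (7), $s=\int u$ satisfies $|s|\le2/\sqrt n$. With $\tau=1/40$, put

$$
g=\frac{f+\tau u}{1+\tau s},\qquad\text{so that}\qquad g-f=\frac{\tau(u-sf)}{1+\tau s}.
$$

Then $g$ is a density, $[g-f]_\beta\le6\tau L\le L$, and $D(g-f)\le2\tau(2+2ns^2)\le1/2$. By (24), $|g(x)-f(x)|\ge\tau\omega_n/8$.

If $n<n_0$, use the density $g$ constructed for $n_0$. Then $g-f$ is still admissible, and $\omega_n\le n_0\omega_{n_0}$ by (10). Thus $|g(x)-f(x)|\ge c\omega_n$ for all $n$.

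By (8), $n\int(\sqrt g-\sqrt f)^2\le1$. Le Cam's inequality [18, Section 2.4] shows that the two laws of the sample are at total variation distance at most $\sqrt3/2$. Under at least one of them, $T$ therefore errs by at least $|g(x)-f(x)|/2$ with probability at least $(1-\sqrt3/2)/2$. ∎

When $\beta$ and $L$ are unknown, we choose the window by intersecting confidence sets, following Lepski [19] and Goldenshluger and Nemirovski [20]. For $n\ge3$ and $h=2^jn^{-2}$, $0\le j\le\lceil4\log_2n\rceil$, let

$$
S_j=\Big\{Q(x):\ Q\in\mathcal C_h,\ \ n\int_{W_h}\big(Q^{1/2}-\hat P_h^{1/2}\big)^2\le\kappa\log n\Big\}.
$$

These sets are nonempty and compact. Let $\check f(x)$ be the least point of the last nonempty set in the sequence $S_0,\ S_0\cap S_1,\ S_0\cap S_1\cap S_2,\dots$

**Theorem 3.3** *There are constants $\kappa$ and $C$, depending only on $K$, such that for all $n\ge3$, $0<\beta\le K+1$, $1/n\le L\le n$, $f\in\Sigma(\beta,L)$ and $x\ge0$,*

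$$
\mathrm{MSE}\{\check f(x)\}\le C\,\omega_{n/\log n}^2(f,x).
$$

*Proof of Theorem 3.3* Let primes denote quantities computed with $n'=n/\log n$ in place of $n$. Thus $D_W'=D_W/\log n$ and $\theta'=\theta/\log n$. Since $1\le a'(H')\le1+\sqrt{n'}$, the restriction on $L$ gives $n^{-2}\le H'\le2n$. Hence some grid point $h_*$, with index $j_*$, lies in $(H'/2,H']$. We have $\theta'(h_*)\asymp1$, and $\theta(h)\le\log n$ for $h\le h_*$.

Apply Lemma 3.2 with $y=9\log n$. Outside an event of probability at most $Cn^{-8}$, every grid point $h\le h_*$ satisfies $D_{W_h}(\hat P_h-f)\le C\log n$. Suppose that this holds.

By (8), if $\kappa$ is large enough, the polynomial $P_0$ of Lemma 3.1 meets the constraint defining $S_j$ for each $j\le j_*$. All these sets then contain $f(x)$, so $\check f(x)\in S_{j_*}$. By (8) again, $\check f(x)=Q(x)$ for some $Q\in\mathcal C_{h_*}$ with $D'_{W_{h_*}}(Q-f)\le C$. Lemma 3.3, applied with $n'$, gives $|\check f(x)-f(x)|\le C\omega_{n'}$.

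On the exceptional event we still have $\check f(x)\in S_0$. Maximizing (4) along rays shows that $\int_{W_h}\hat P_h=N(h)/n\le1$. Each polynomial in the definition of $S_0$ therefore has integral at most $C$ over its window, and (12) gives $\check f(x)\le Cn^2$. Also $f(x)\le Cn$ by (15). The exceptional event thus contributes at most $Cn^{-4}$ to the MSE. This suffices, since (16) gives $\omega_{n'}\ge c/(n'H')\ge cn^{-2}$. ∎

## 4. Rates of convergence

We now evaluate $\omega_n$. Lower bounds come from (10). For upper bounds we use (16), or the following reduction to polynomials, which is a consequence of Lemma 3.1(i) and (6):

$$
\omega_n\le C\{1+\theta(h)\}\sup\{|U(x)|:\ U\in\mathcal P_k,\ D_{W_h}(U)\le1\}. \tag{25}
$$

### 4.1. Bounded second derivative

The next result is the counterpart of (2), valid at all points and for all sample sizes.

**Theorem 4.1** *Let $\beta=2$ and $L=M$. For all $f\in\Sigma(2,M)$, $x\ge0$ and $n\ge1$,*

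$$
\omega_n^2(f,x)\asymp M^2H^4\Big\{\min\Big(1,\frac{x^2}{H^2}\Big)+\frac1{\log(e+R)}\Big\},\qquad R=\frac{|f'(0)|H}{f(0)+MH^2}, \tag{26}
$$

*where*

$$
M^2H^4\asymp M^{2/5}\Big\{\frac{f(x)}n\Big\}^{4/5}+\frac{|f'(x)|}{n}+\frac{M^{2/3}}{n^{4/3}}. \tag{27}
$$

*The implied constants are absolute.*

*Remark 4.1* At a fixed point $x>0$ with $f(x)>0$, (26) has the order $n^{-4/5}$ of (2). For $x\ge H$, the proof shows that the middle term of (27) is dominated by the other two, which gives (3) with $\beta=2$. The factor in braces in (26) describes the edge effect.

*Proof of Theorem 4.1* Formula (27) follows from (14). Put $\varepsilon=MH^2$. By (16), (13) and $\theta(H)=1$,

$$
\omega_n\le C\varepsilon,\qquad nH\varepsilon^2\asymp f(x)+|f'(x)|H+\varepsilon. \tag{28}
$$

*Case 1: $x\ge H$ or $R\le4$.* It suffices to prove that $\omega_n\ge c\varepsilon$. We first check that

$$
|f'(x)|H\le9\{f(x)+\varepsilon\}. \tag{29}
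$$

If $x\ge H$ or $f'(x)\le0$, this follows from $0\le f(x\pm H)\le f(x)\pm f'(x)H+\varepsilon$, with the appropriate sign. Otherwise $R\le4$ and $f(0)\le f(x)+\varepsilon$, so

$$
|f'(x)|H\le|f'(0)|H+\varepsilon\le4f(x)+9\varepsilon.
$$

By (29), $f+\varepsilon\ge\{f(x)+\varepsilon\}/2$ on $W_{H/20}$. By (28) and (29), the function $u=\varepsilon\chi_{H/20}$ then satisfies $D(u)\le C$. Since $[u]_2\le CM$, (10) gives the claim.

*Case 2: $x<H$ and $R>4$.* Put $p=f(0)$ and $s=f'(0)$. Since $f(H)\ge0$, we must have $s>0$. On $[0,2H]$ we have $|f'-s|\le2MH\le s/2$. Thus $f(t)\asymp p+st$ there, and (28) gives $n\varepsilon^2\asymp s$.

Let $U(t)=c_0+c_1t$ satisfy $D_{W_H}(U)\le1$. By (7) and (12), $|U|\le C\varepsilon$ on $W_H$ and $|c_1|\le C\varepsilon/H$. Hence $f(t)+|U(t)|\le Cst$ on $[H/R,H]$, and

$$
c_0^2\log R\le2\int_{H/R}^H\frac{U(t)^2}{t}\,dt+c_1^2H^2\le C\varepsilon^2.
$$

Together with (25), this gives the upper bound in (26).

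For the lower bound, put $\Lambda=\log(e+R)$ and consider the nonnegative functions

$$
u_0=\varepsilon\Lambda^{-1/2}\chi_H,\qquad u_1(t)=\varepsilon(t/H)\chi_H(t).
$$

Both satisfy $[u_i]_2\le CM$. Moreover $D(u_1)\le Cn\varepsilon^2/s\le C$, and

$$
D(u_0)\le\frac{Cn\varepsilon^2}{\Lambda}\int_0^{2H}\frac{dt}{p+\varepsilon\Lambda^{-1/2}+st}\le\frac C\Lambda\log(1+2R\sqrt\Lambda)\le C.
$$

Applying (10) to both functions completes the proof. ∎

### 4.2. Densities vanishing at the origin

**Theorem 4.2** *Let $f\in\Sigma(\beta,L)$ satisfy $f(t)\asymp t^m$ near $0$, where $m$ is an integer with $1\le m<\beta$. Put*

$$
s=n^{-1/(m+1)},\qquad h=n^{-1/(2\beta+1-m)},\qquad I_j=n\int_s^ht^{2j-m}\,dt.
$$

*For all large $n$, uniformly in $0\le x\le h$,*

$$
\omega_n^2(f,x)\asymp\sum_{j=0}^k\frac{x^{2j}}{I_j},
$$

*with constants depending on $f,\beta,L$. In particular,*

$$
\omega_n^2\asymp\frac1{n\log n}+\frac{x^2}{nh^2}\quad(m=1),\qquad \omega_n^2\asymp n^{-4/3}+\frac{x^2}{nh}\quad(m=2). \tag{30}
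$$

*Remark 4.2* The scale $n\log n$ is familiar from the parametric problem of estimating the location of a density that vanishes linearly at its endpoint; see Woodroofe [21].

*Proof of Theorem 4.2* Since $m<\beta$, the ratio $h/s$ is a positive power of $n$. Also $\mu(h)\asymp nh^{m+1}\asymp a(h)^2$, so $\theta(h)\le C$.

Let $U(t)=\sum_{j\le k}c_jt^j$ satisfy $D_{W_h}(U)\le1$. For $s\le y\le h/2$ we have $ny^{m+1}\ge1$, and (7) gives $\int_y^{2y}|U|\le Cy^{m+1}$. By equivalence of norms, $|U|\le Cy^m$ on $[y,2y]$. Hence, for each $j$,

$$
D_{[y,2y]}(U)\ge cny^{-m}\int_y^{2y}U^2\ge cn\,c_j^2\,y^{2j+1-m}.
$$

Summing over $y=s,2s,4s,\dots$ with $y\le h/2$ gives $c_j^2I_j\le C$. The upper bound follows from (25).

For the lower bound, take $u_j(t)=I_j^{-1/2}t^j\chi_h(t)\ge0$. Integrating over $[h/2,h]$ and over $[s,2s]$ shows that

$$
I_j\ge ch^{2j-2\beta},\qquad I_j\ge cn^2s^{2j+2}.
$$

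The first inequality and (12) give $[u_j]_\beta\le C$. The second gives

$$
D(u_j)\le n\int_0^su_j+n\int_s^{2h}\frac{u_j^2}{f}\le C.
$$

By (10), $\omega_n\ge cx^jI_j^{-1/2}$ for every $j\le k$. Evaluating the integrals $I_j$ gives (30). ∎

### 4.3. Small values in the interior

The next theorem shows what replaces (3) when $\beta>2$.

**Theorem 4.3** *Fix $\beta>2$, $L>0$ and $x>0$. For all $0\le\delta\le1$ and $n\ge1$,*

$$
\sup_{f\in\Sigma(\beta,L),\ f(x)\le\delta}\omega_n^2(f,x)\asymp\Big(\frac\delta n\Big)^{2\beta/(2\beta+1)}+\frac{\sqrt\delta}{n}+n^{-4/3},
$$

*with constants depending on $\beta,L,x$.*

*Remark 4.3* Take $\delta=0$, a density $f$ with $f(x)=0$ and $\omega_n\asymp n^{-2/3}$, and its alternative $g$ from Theorem 3.2. Then $g(x)\le Cn^{-2/3}$, so at both densities (3) is smaller than $n^{-4/3}$ by a power of $n$. Hence no estimator attains (3) uniformly over $\Sigma(\beta,2L)$ when $\beta>2$, even up to logarithmic factors.

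*Proof of Theorem 4.3* Put $\eta=\max(\delta,n^{-2/3})$. Since $\beta>2$, the asserted order is that of $(\eta/n)^{2\beta/(2\beta+1)}+\sqrt\eta/n$.

By (15), $|f''|\le C$. If $f(x)\le\eta$, the nonnegativity of $f$ at $x\pm x\sqrt\eta$ implies $|f'(x)|\le C\sqrt\eta$. Thus $f(t)\le C\{\eta+(t-x)^2\}$. Choose

$$
h=\min\{\sqrt\eta,\ (\eta/n)^{1/(2\beta+1)}\}.
$$

Then $nh\eta\ge1$, $\mu(h)\le Cnh\eta$ and $a(h)^2\le Cnh\eta$. By (16), $\omega_n^2\le C\eta/(nh)$, which is the upper bound.

For a sufficiently small constant $c_0$, the class contains densities equal on $W_1$ to $c_0\delta$ and to $c_0\{\delta+(t-x)^2\}$, respectively. To construct them, multiply these functions by a fixed smooth cutoff. Then supply the missing mass by a multiple of a widely spread smooth density supported further to the right.

For the first density and $\delta>0$, apply (10) to $u=h^\beta\chi_h$ with $h=(\delta/n)^{1/(2\beta+1)}$. This gives the first term. For the second density, take $u=\varepsilon\chi_1$ with $\varepsilon^2=\sqrt\eta/n$. Then $n^{-2/3}\le\varepsilon\le1$, and

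$$
D(u)\le Cn\varepsilon^2\int_{-\infty}^{\infty}\frac{dt}{\delta+\varepsilon+t^2}\le\frac{Cn\varepsilon^2}{\sqrt\eta}=C.
$$

By (10), $\omega_n^2\ge c\sqrt\eta/n$, which gives the other two terms. ∎

## 5. Comparison with the MDE and the KDE

Consider the Gamma$(m+1,1)$ density $f(t)=t^me^{-t}/m!$, where $m\ge0$ is an integer. For each $\beta$ it belongs to $\Sigma(\beta,L)$ with a suitable $L$. The cases $m=0$ and $m=1$ appear in the simulations of [1]. Constants in this section may depend on $m$, $\beta$, $L$ and the kernel.

For a deterministic function $\phi$, the estimator $n^{-1}\sum_i\phi(X_i)$ satisfies

$$
\mathrm{MSE}\ge\frac1n\mathbf E\{\phi(X_1)-f(x)\}^2\ge\frac1n\Big\{\frac12\int\phi^2f-f(x)^2\Big\}.
$$

For the MDE (1), $\phi$ is the gamma density with shape $\alpha$ and mean $x$. Its mass on $[x/2,2x]$ does not depend on $x$, is positive and continuous in $\alpha\ge1$, and tends to one as $\alpha\to\infty$. The Cauchy–Schwarz inequality therefore gives $\int\phi^2f\ge cx^{m-1}$ for $x\le1$. For all sufficiently small $x>0$ and all $n$, it follows that

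$$
\inf_{\alpha\ge1}\mathrm{MSE}\{\hat f_\alpha(x)\}\ge c\,\frac{x^{m-1}}{n}. \tag{31}
$$

Now consider a KDE with a fixed symmetric kernel $r\in L_1\cap L_2$, of any order, and a deterministic bandwidth $w\le1$. Choose $0<v_1<v_2$ with $\int_{v_1}^{v_2}r^2>0$. For $m\ge1$ and $x\le1$,

$$
\int\phi^2f\ge\frac1w\int_{v_1}^{v_2}r(v)^2f(x+wv)\,dv\ge c\,\frac{(x+w)^m}{w}\ge cx^{m-1}.
$$

So for $m\ge1$ the bound (31) also holds for the KDE, even if $w$ is chosen with knowledge of $f$ and $x$.

Combining these bounds with Theorems 3.1, 4.1 and 4.2 gives the following orders for large $n$. In the last two rows, the lower bound applies to the KDE as well.

| Density | $\beta$ | Point | MSE of $\tilde f(x)$, at most | MSE of the best MDE, at least |
|---|---|---|---|---|
| Exp(1) | $2$ | $0<x\le n^{-1/5}$ | $n^{-4/5}$ | $1/(nx)$ |
| Gamma(2, 1) | $2$ | $0<x\le n^{-1/4}/\sqrt{\log n}$ | $1/(n\log n)$ | $1/n$ |
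| Gamma(3, 1) | $>2$ | $x=n^{-1/6-1/(4\beta-2)}$ | $n^{-4/3}$ | $n^{-4/3+(\beta-2)/(6\beta-3)}$ |

The gain in the first row is also available from classical boundary kernels. The second row gives a logarithmic gain under the smoothness assumption of [1], and the third a polynomial gain under higher smoothness. By Theorem 3.2, all three orders for $\tilde f$ are locally minimax.
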